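# On Rewards with a Unique Equilibrium in Multi-agent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent Inverse Reinforcement Learning (MAIRL) looks for rewards under which an observed joint policy is a Nash equilibrium. Such a reward may have further equilibria unrelated to the expert. We ask when the feasible reward set of a discounted general-sum Markov game contains a reward with no other stationary equilibrium. With three or more players who have equally many actions it always does, and the reward can be chosen without knowing the transitions. This follows from an exact characterization for arbitrary action sets. For known transitions, uniqueness that survives perturbations of the reward requires a Hall-type condition, which is also sufficient when the expert leaves two actions per player and state unused. For two players the classical rule of equal supports fails: a policy is the unique equilibrium of some Markov game exactly when the two support sizes differ by at most one in each state and have the same total.

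## 1 Introduction

Inverse Reinforcement Learning infers a reward from the behavior of an expert (Ng and Russell, 2000). Since many rewards explain the same behavior, recent theory studies all of them at once through the feasible reward set (Metelli et al., 2021). A learner eventually picks one element of this set and passes it to a forward solver.

With several agents this last step can fail. Freihaut and Ramponi (2025) exhibit a feasible reward that has equilibria besides the expert, with a Nash gap of order $(1-\gamma)^{-1}$ in the true game. They respond by regularizing the game. As an alternative, they suggest designing an algorithm that picks a reward under which the expert is the only equilibrium. This raises a prior question:

> (Q1) *For which experts does the feasible set contain a reward with no other equilibrium?*

For a deterministic expert it suffices to reward the observed actions. A mixing player, however, is indifferent, and its probabilities must be enforced through the incentives of the others. In bimatrix games this is possible exactly when the two supports have equal size (Millham, 1972; Kreps, 1974; Heuer, 1979). Wu et al. (2024) prove the same rule, state by state, for finite-horizon zero-sum Markov games. For more players, Kreps (1981) settles completely mixed profiles of one-shot games. Appendix B discusses related work further.

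We characterize, for any number of players and any supports, the experts that admit such a reward under every transition model (Theorem 3.3). With at least three players and equally many actions, *every* expert does. A learner who knows the transitions may be able to do more, which leads to a second question:

> (Q2) *Can the dynamics enforce mixing that no stage game can enforce?*

They can, because a deviation in one state may be detected by a player who decides elsewhere whether to go there. We measure this effect by a rank and obtain a family of inequalities, the cut condition. It is necessary for uniqueness that survives perturbations, and it is sufficient if the expert leaves a few actions unused (Theorem 4.4). For two players we also determine, without that assumption, all policies that are the unique equilibrium of some Markov game (Theorem 4.5).

## 2 Preliminaries

Further notation for the proofs is collected in Appendix A.

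**Markov games.** A Markov game without reward is a tuple $\mathcal G=(n,\mathcal S,\mathcal A,P,\gamma)$. It has $n\ge2$ players, a finite state space $\mathcal S$, joint actions $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^n$ with $2\le m_i:=|\mathcal A^i|<\infty$, a transition model $P$, and a discount factor $\gamma\in(0,1)$. A reward is a tuple $R$ of functions $R^i:\mathcal S\times\mathcal A\to\mathbb R$. Positive scaling preserves equilibria, so we impose no bound on $R$.

Policies are stationary. We write $x^i_s$ for the mixed action of player $i$ in state $s$ under the joint policy $x$, and extend $R$ and $P$ multilinearly to mixed actions.

**Nash equilibrium.** A joint policy $x$ is a Nash equilibrium if no player gains by deviating, from any starting state. Equivalently, there are $V^i\in\mathbb R^{\mathcal S}$ such that for all $i,s,a$,

$$R^i(s,a,x^{-i}_s)+\gamma\sum_{s'}P(s'\mid s,a,x^{-i}_s)V^i(s')\le V^i(s),\quad\text{with equality if }x^i_s(a)>0.\tag{1}$$

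Then $V^i$ is both the value of $x$ and the optimal value against $x^{-i}$. The set $\Pi^{\rm Nash}(R)$ of equilibria is nonempty (Fink, 1964), and its graph is closed. In particular, if $R$ has a single equilibrium, all equilibria of nearby rewards are close to it.

**Multi-agent Inverse Reinforcement Learning.** Given an expert policy $\pi$, a reward is *feasible* if $\pi\in\Pi^{\rm Nash}(R)$. The Nash gap $\mathcal E(x,R)$ is the largest gain that a player can obtain, from some state, by deviating from $x$ under $R$. We set

$$d^i_s:=|\operatorname{supp}\pi^i_s|-1,$$

and call the actions outside $\operatorname{supp}\pi^i_s$ *unused*.

## 3 Exclusive rewards under unknown dynamics

We begin with (Q1) and name the rewards of interest.

**Definition 3.1.** A reward $R$ is *exclusive* for $\pi$ if $\Pi^{\rm Nash}(R)=\{\pi\}$. It is *robustly exclusive* if, in addition, every reward in a neighborhood of $R$ has exactly one equilibrium.

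Exclusive rewards are exactly those that are safe whatever the true reward and the forward solver are.

**Proposition 3.2.** *A feasible reward $\hat R$ is exclusive if and only if $\mathcal E(x,R)=0$ for every $x\in\Pi^{\rm Nash}(\hat R)$ and every feasible $R$.*

Our first main result describes when such a reward exists regardless of the environment.

**Theorem 3.3 (Unknown dynamics).** *Fix $\gamma$ and an expert $\pi$. The following are equivalent.*

*(a) For every transition model, $\pi$ has an exclusive reward.*

*(b) A single reward is exclusive for $\pi$ under all transition models.*

*(c) For every state $s$ and player $i$,*

$$d^i_s\le\sum_{j\ne i}d^j_s,\qquad\text{or}\qquad n\ge3\ \text{ and }\ d^i_s<\sum_{j\ne i}(m_j-1).\tag{2}$$

The first alternative is Kreps's condition for completely mixed one-shot equilibria. The second counts the actions that the opponents *have*, whether or not the expert plays them.

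**Corollary 3.4.** *Every expert in every Markov game with action counts $m_1,\dots,m_n$ has an exclusive reward if and only if $m_i-1<\sum_{j\ne i}(m_j-1)$ for all $i$. This holds whenever $n\ge3$ and $m_1=\dots=m_n$, and never for $n=2$.*

The smallest case shows the role of the third player.

**Example 3.1.** Take one state and three players with two actions each. The expert mixes uniformly for player 1 and is deterministic for the others. Let $h=x^1(1)-x^1(2)$, and let $g_2,g_3$ be the probabilities of the two unused actions. Consider the expected rewards

$$u^1=h(g_3-g_2),\qquad u^2=g_2(h-g_3),\qquad u^3=-g_3(h+g_2).$$

Each player can secure $0$, and the rewards sum to $-2g_2g_3$. In an equilibrium, therefore, $g_2g_3=0$ and everyone receives $0$. Player 1 could obtain $|g_3-g_2|$, so $g_2=g_3=0$. Players 2 and 3 could then obtain $h$ and $-h$, so $h=0$.

The proof of Theorem 3.3 generalizes this game. To cope with unknown continuation values, we make the expert the only profile in which each player earns at least a $(1-\gamma)$ fraction of its best-response payoff. We then place the stage games on separated scales and fix the states one at a time. The details are in Appendix C.

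## 4 Can the dynamics help?

For (Q2) we fix $P$. We first treat robust uniqueness for any number of players, and then plain uniqueness for two.

**The cut condition.** Let $U\subseteq\mathcal S$ and let $\tau$ be the first time the game is in $U$. Call $x^i$ *admissible* if it plays no unused action. Under $(x^i,\pi^{-i})$, define the matrix

$$H_U(x^i)_{t,u}:=\mathbb E\big[\gamma^\tau\mathbf 1\{\tau<\infty,\ S_\tau=u\}\mid S_0=t\big],\qquad t\notin U,\ u\in U.$$

**Definition 4.1 (Control rank).** We let $\operatorname{rk}^i(U)$ be the dimension of the span of all rows of $H_U(x^i)-H_U(\pi^i)$, as $x^i$ ranges over admissible policies.

This is the number of independent ways in which player $i$ can influence when and where $U$ is entered. It is at most $|U|$, and $\operatorname{rk}^i(\mathcal S)=0$.

**Definition 4.2 (Cut condition).** For $J\subseteq[n]\times\mathcal S$, let $U_i:=\{s:(j,s)\in J\text{ for some }j\ne i\}$. The expert satisfies the *cut condition* if, for every $J$,

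$$\sum_{(j,s)\in J}d^j_s\ \le\ \sum_{i=1}^n\Big(\sum_{s\in U_i}d^i_s+\operatorname{rk}^i(U_i)\Big).\tag{3}$$

The left side counts the probabilities to be enforced. The right side counts the independent comparisons through which opponents can notice a change in them. For rational data, (3) can be tested in polynomial time by matroid intersection (Appendix D.1).

Call a state *balanced* if $\sum_id^i_s$ is even and at least $2\max_id^i_s$. For two players this means equal support sizes.

**Assumption 4.3.** In every unbalanced state there is a player with a largest support such that each other player has at least two unused actions.

**Theorem 4.4 (Known dynamics).** *Let $\mathcal G$ and $\pi$ be arbitrary.*

*(a) If $\pi$ has a robustly exclusive reward, it satisfies the cut condition.*

*(b) Under Assumption 4.3, the converse holds.*

The cut condition says that the linearized indifference equations can be made invertible, which by itself gives only local uniqueness. To exclude distant equilibria, we use the unused actions as guards that confine play to a small neighborhood of $\pi$. A diagonal scaling argument then shows that no guard is played in equilibrium.

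The expert of Example 3.1 violates (3). With three players, exclusive rewards can therefore exist when robustly exclusive ones do not.

**Two players.** For $n=2$, the cut condition becomes

$$-\operatorname{rk}^2(U)\ \le\ \sum_{s\in U}(d^2_s-d^1_s)\ \le\ \operatorname{rk}^1(U)\qquad\text{for all }U\subseteq\mathcal S.\tag{4}$$

**Theorem 4.5.** *Let $n=2$.*

*(a) Fix $\mathcal G$ and the supports. If some expert with these supports has an exclusive reward, then almost every expert with these supports satisfies (4). Hence, under Assumption 4.3, for almost every expert the existence of an exclusive reward is equivalent to (4).*

*(b) Fix $\gamma$ and any expert $\pi$. There is a transition model under which $\pi$ has an exclusive reward if and only if*

$$|d^1_s-d^2_s|\le1\ \text{ for all }s,\qquad\text{and}\qquad\sum_sd^1_s=\sum_sd^2_s.\tag{5}$$

Condition (4) explains why equal supports appear in earlier work. If the states can be ordered so that play never moves backwards, as with a finite horizon, initial segments have control rank zero. Then (4) forces $d^1_s=d^2_s$ everywhere. The same happens if only one player affects the transitions. In general, a state can carry a surplus of one action, provided that another state carries the opposite surplus.

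## 5 Conclusion and future work

We studied when the feasible reward set contains a reward that removes the equilibrium selection problem. For unknown dynamics the answer depends only on support sizes and action counts. For known dynamics the control ranks enter as well. An exclusive reward reproduces the expert, but it need not resemble the true reward. Two questions remain.

**Removing the unused actions.** We do not know whether Assumption 4.3 can be dropped from Theorem 4.4(b). Without guards, play may move far enough from the expert to reverse the direction in which a player influences a state.

**Conditioning.** Our rewards use geometrically separated scales. It would be useful to know whether this is necessary, since it affects the accuracy required of a forward solver.

## Contents of Appendix

Appendix A fixes notation and Appendix B reviews related work. Appendices C and D prove the results of Sections 3 and 4. Appendix E contains three auxiliary results, which do not depend on C or D.

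## A Notation and Symbols

All norms are maximum norms.

**Deleting actions.** Our constructions specify rewards on a *retained* subset of the actions in each state. We give a deleted action the reward $-B$ for the player who uses it, and set all unspecified entries to $0$. Let $B$ exceed $2/(1-\gamma)$ times the largest absolute retained reward. Deleted actions are then strictly suboptimal against all opponents and under every $P$, so the equilibria are those of the restricted game.

**Signals.** A *signal* is a linear function of one mixed action $x^i_s$, and player $i$ is its *owner*. Fix $a_0\in\operatorname{supp}\pi^i_s$. The $d^i_s$ *support signals* are

$$X_c=\frac{x^i_s(a)}{\pi^i_s(a)}-\frac{x^i_s(a_0)}{\pi^i_s(a_0)},\qquad a\in\operatorname{supp}\pi^i_s\setminus\{a_0\}.$$

Together with the probabilities of the unused actions, they form affine coordinates for $x^i_s$ with origin $\pi^i_s$. A product of signals of two different players in one state is the multilinear extension of a reward.

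**Pairing.** Any $2k$ signals, of which no player owns more than $k$, can be split into pairs with different owners. List them owner by owner and pair position $l$ with position $l+k$.

**Indifference equations.** Let $I=\{(i,s,a):a\in\operatorname{supp}\pi^i_s\}$, and let $I(i,U)$ be its part with player $i$ and $s\in U$. For $V=(V^1,\dots,V^n)$, define $\Psi_xV\in\mathbb R^I$ by

$$(\Psi_xV)(i,s,a)=V^i(s)-\gamma\sum_{s'}P(s'\mid s,a,x^{-i}_s)V^i(s').$$

If the $\pi^i_s$-average of $(\Psi_xV)(i,s,\cdot)$ vanishes for all $(i,s)$, then $V=0$, since $\gamma<1$. In particular $\Psi_x$ is injective. An equilibrium that plays every action played by $\pi$ solves

$$\Phi(x,V):=\big(R^i(s,a,x^{-i}_s)\big)_{(i,s,a)\in I}-\Psi_xV=0.\tag{6}$$

For $x$ with the same supports as $\pi$, this system has as many equations as unknowns.

## B Related Work

**Multi-agent Inverse Reinforcement Learning.** We use the feasible set of Freihaut and Ramponi (2025), whose proposal motivates our question. Barbara et al. (2026) study the statistical estimation of feasible payoff sets. Liao et al. (2025) and Bergerault et al. (2026) recover rewards from regularized responses. Our concern is the existence of a particular element of the unregularized feasible set.

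**Games with a prescribed equilibrium.** Zero-sum games with a prescribed solution go back to Bohnenblust et al. (1950). Our pairing construction is a form of that classical idea. The one-state case of Theorem 3.3 is known for two players and for completely mixed profiles, by the works cited in Section 1.

The closest result for Markov games is Theorem 6 of Wu et al. (2024). It covers two-player zero-sum games with a finite horizon, where backward induction applies. McMahan et al. (2025) install strict equilibria, and Han et al. (2026) install pure equilibria with discrete rewards. Zinkevich et al. (2005) found turn-based games whose unique stationary equilibrium is mixed. The construction for Theorem 4.5(b) extends their phenomenon to arbitrary supports.

**Related techniques.** Von Schemde and von Stengel (2008) and Govindan et al. (2023) remove unwanted equilibria of normal-form games by adding inferior strategies. Our guards follow this idea, with the action sets and transitions fixed in advance. Lemma E.2 is in the spirit of the diagonal stabilization theorem of Fisher and Fuller (1958).

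For one state, Lemma E.3 is known; it follows, for instance, from Norde (1999). The failure of Norde's theorem for three players is also known; see Hansen and Nie (2026). Our use of Sard's theorem is the standard route to generic regularity (Doraszelski and Escobar, 2010).

## C Proofs of Section 3

**Proof of Proposition 3.2.** An exclusive reward clearly has the stated property. Conversely, suppose $x\in\Pi^{\rm Nash}(\hat R)$ and $x^j_s\ne\pi^j_s$. Choose $f:\mathcal A^j\to\mathbb R$ with mean $0$ under $\pi^j_s$ and mean $1$ under $x^j_s$. Take $i\ne j$ and $a\in\operatorname{supp}x^i_s$. Set $R^i(s,a,a^{-i})=-f(a^j)$, and let all other rewards be zero.

Against the expert, every action has expected reward zero, so $R$ is feasible. Under $x$, player $i$ has negative value at $s$ and can obtain zero by avoiding $a$. Hence $\mathcal E(x,R)>0$. ∎

We next construct the stage games, dropping the state index. For a one-shot game $u$, write $b^i(x)=\max_au^i(a,x^{-i})$, with the maximum over retained actions.

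**Lemma C.1.** *Let the mixed profile $\pi$ satisfy (2), and let $\theta\in(0,1]$. After deleting some unused actions, there is a game $u$ with $|u^i|\le1$ such that:*

1. *$u^i(\pi^i,\cdot)=0$ and $u^i(\cdot,\pi^{-i})=0$ for every $i$;*
2. *$\pi$ is the only profile $x$ with $u^i(x)\ge\theta\,b^i(x)$ for every $i$.*

*Proof.* We use all support signals, and the probability of each retained unused action as a further signal. We group these signals into pairs and at most one *star*. A pair consists of two support signals with different owners. A star consists of support signals $h_1,\dots,h_p$ of one player and signals $g_0,\dots,g_p$ of other players, where $g_0$ and $g_1$ have different owners.

Order the players so that $d^1\ge\dots\ge d^n$, and let $d=\sum_id^i$.

- If $2d^1\le d$ and $d$ is even, delete all unused actions and pair all signals.
- If $2d^1\le d$ and $d$ is odd, then $d^1\le(d-1)/2$, so $n\ge3$ and $d^3\ge1$. Delete all unused actions. Form a star with $p=1$ from one signal each of players 1, 2 and 3. These players now own at most $(d-3)/2$ remaining signals each. Every other player owns at most $\lfloor d/4\rfloor\le(d-3)/2$. Pair the remaining signals.
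- If $2d^1>d$, the second alternative in (2) holds for player 1. Let $h_1,\dots,h_p$ be its $p=d^1$ support signals. For the $g_k$, take the other players' support signals and $2d^1+1-d\ge2$ of their unused actions. By (2) there are enough. A player without support signals has an unused action, so we can include signals of both players 2 and 3. Delete the other unused actions.

Payoffs are sums of the following terms. For a pair $(X_c,X_{c'})$, the two owners receive $X_cX_{c'}$ and $-X_cX_{c'}$. For the star, with a small $\varepsilon>0$:

- the owner of the $h_k$ receives $\sum_{k=1}^ph_k(g_0-g_k)$;
- the owner of $g_k$ receives $g_kh_k$, for $k\ge1$;
- the owner of $g_0$ receives $-g_0\sum_{k=1}^ph_k-\varepsilon g_0g_1$.

Each term multiplies a signal of the recipient by a signal of another player. This gives property 1, and hence $b^i\ge0$. Moreover $\sum_iu^i=-\varepsilon g_0g_1$, where $g_0g_1$ is read as $0$ if there is no star.

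Write $u^i=\sum_cX_cF^\varepsilon_c(X)$, summing over the signals of $i$, with $F^\varepsilon_c$ linear in the other players' signals. Define

$$\varphi_\varepsilon(X)=\sum_{\text{support }c}|F^\varepsilon_c(X)|+\sum_{\text{other }c}\max\{F^\varepsilon_c(X),0\}.$$

A player can make any one of its signals positive while keeping the others zero. A support signal can also be made negative in this way. Therefore $\sum_ib^i\ge\kappa\varphi_\varepsilon(X)$, for some $\kappa>0$ independent of $\varepsilon$.

Suppose a real vector $X$ has $\varphi_0(X)=0$. Then the paired signals vanish, all $g_k$ equal $g_0$, each $h_k\le0$, and $\sum_kh_k\ge0$. Thus $h=0$. If also $g_0g_1\le0$, then $X=0$. By compactness and homogeneity, there is $\kappa'>0$ such that $\varphi_\varepsilon(X)\ge\kappa'\|X\|$ on the closed cone $\{g_0g_1\le0\}$, for all small $\varepsilon$.

A profile satisfying the inequalities in property 2 has $0\le\theta\sum_ib^i\le-\varepsilon g_0g_1$. It therefore lies in this cone, and

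$$\theta\kappa\kappa'\|X\|\le\varepsilon\|X\|^2.$$

Signals are bounded, so for small $\varepsilon$ this forces $X=0$, that is, $x=\pi$. Finally, scale the payoffs into $[-1,1]$. ∎

**Proof of Theorem 3.3.** Clearly (b) implies (a).

*(c) implies (b).* Number the states $1,\dots,|\mathcal S|$. Put $\theta=1-\gamma$, and let $u_s$ be the game of Lemma C.1 for $\pi_s$. By compactness there is $\eta>0$ such that, for every state $s$ and mixed profile $y$,

$$u^i_s(y)\ge\theta b^i_s(y)-\eta\ \text{ for all }i\quad\Longrightarrow\quad\operatorname{supp}y^i\supseteq\operatorname{supp}\pi^i_s\ \text{ for all }i.\tag{7}$$

Choose $0<\lambda<\min\{1,\theta\eta\}$ and set $R^i(s,\cdot)=\lambda^su^i_s$. This reward does not depend on $P$, and it is feasible by property 1.

Let $x$ be an equilibrium under any $P$, with values $V$. Playing $\pi^i$ secures zero, so $V^i\ge0$. We show by induction on $s$ that $\operatorname{supp}x^i_s\supseteq\operatorname{supp}\pi^i_s$ for all $i$.

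Fix $i$, and write $\bar V=\max_tV^i(t)$, $u=u^i_s(x_s)$ and $b=b^i_s(x_s)$. For $t<s$, the induction hypothesis makes $\pi^i_t$ optimal, so $V^i(t)\le\gamma\bar V$. For $t>s$ we have $V^i(t)\le\lambda^{s+1}+\gamma\bar V$. At $s$,

$$\lambda^sb\le V^i(s)\le\lambda^su+\gamma\bar V.$$

Taking the maximum over states gives $\theta\bar V\le\lambda^s\max\{u,\lambda\}$. If $u\ge\lambda$, then $u\ge\theta\lambda^{-s}\bar V\ge\theta b$. If $u<\lambda$, then

$$u\ge b-\lambda^{-s}\bar V\ge b-\lambda/\theta\ge\theta b-\eta.$$

This holds for every $i$, so (7) completes the induction.

Now $V^i(t)\le\gamma\bar V$ in all states, so $V^i=0$. By (1), each $x_s$ is an equilibrium of $u_s$. Property 2 gives $x=\pi$.

*(a) implies (c).* Make all states absorbing. Then $\pi_s$ must be the unique equilibrium of its stage game. Suppose $d^i_s>r:=\sum_{j\ne i}d^j_s$, and perturb $\pi^i_s$ within its support. Player $i$ still plays a best response.

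For a small perturbation, the other players' best-response conditions consist of $r$ homogeneous linear equations, and one homogeneous inequality for each of their unused actions that is a best response to $\pi_s$. The equations leave a subspace of dimension $k\ge d^i_s-r\ge1$. Any $k$ or fewer homogeneous weak inequalities on $\mathbb R^k$ have a nonzero solution. Uniqueness thus requires at least $k+1$ unused best responses.

For $n=2$ this contradicts Lemma E.3. For $n\ge3$ it gives $\sum_{j\ne i}(m_j-1)-r\ge d^i_s-r+1$, as required. ∎

**Proof of Corollary 3.4.** If the inequalities hold, then $n\ge3$, and every expert satisfies (2) because $d^i_s\le m_i-1$. If the inequality for $i$ fails, let player $i$ mix completely and let the others be deterministic. This expert violates (2). ∎

## D Proofs of Section 4

### D.1 The cut condition as a linear condition

For a support signal $c$ of player $j$ at state $s$, let $\Omega_c\subseteq\mathbb R^I$ be the space of vectors supported on $\bigcup_{i\ne j}I(i,\{s\})$. Let $\mathcal V^i(U)$ be the space of all $V^i$ for which player $i$'s block of $\Psi_\pi V$ vanishes outside $U$.

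**Lemma D.1.** *The space $\Psi_\pi\mathcal V^i(U)$ has codimension $\sum_{s\in U}d^i_s+\operatorname{rk}^i(U)$ in $\mathbb R^{I(i,U)}$. The cut condition holds if and only if there are vectors $t_c\in\Omega_c$, one for each support signal, such that*

$$(X,V)\mapsto\sum_cX_ct_c-\Psi_\pi V\quad\text{is bijective.}\tag{8}$$

*Proof.* A function $V^i$ lies in $\mathcal V^i(U)$ exactly when, for every admissible $x^i$, it solves the zero-reward evaluation equations of $(x^i,\pi^{-i})$ outside $U$. Given $V^i|_U$, these equations have the unique solution $H_U(x^i)V^i|_U$. The solutions agree for all admissible $x^i$ exactly when $V^i|_U$ is orthogonal to the rows in Definition 4.1. Hence $\dim\mathcal V^i(U)=|U|-\operatorname{rk}^i(U)$. The first claim follows because $\Psi_\pi$ is injective.

The quotient $\mathbb R^I/\operatorname{Im}\Psi_\pi$ is a direct sum over players, and its dimension is the number of support signals. So (8) says that the $t_c$ are independent in this quotient. By the first claim, the image of $\bigoplus_i\mathbb R^{I(i,U_i)}$ in the quotient has dimension equal to the right side of (3). This dimension is monotone in $J$, so pairs with $d^j_s=0$ can be dropped from $J$. For the remaining sets $J$, that space is the sum of the $\Omega_c$ over the signals belonging to $J$. Theorem E.1 now applies. ∎

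By multilinearity of the determinant, the $t_c$ can be taken to be coordinate vectors. Finding them is a matroid intersection problem, solvable in polynomial time (Edmonds, 1970).

### D.2 Proof of Theorem 4.4(a)

Let $R$ be robustly exclusive. Slightly lower each player's rewards for its unused actions. The reward remains robustly exclusive, and (1) is now strict at $\pi$ for all unused actions. Let $V$ be the value of $\pi$.

Suppose $J$ violates (3). Let $x$ range over policies near $\pi$ that have the same supports and agree with $\pi$ outside $J$. The dimension of this family is the left side of (3).

Outside $U_i$ we have $x^{-i}_s=\pi^{-i}_s$. Hence both $\Phi(x,V)$ and $\Psi_xW$, for $W\in\mathcal V:=\bigoplus_i\mathcal V^i(U_i)$, lie in $\bigoplus_i\mathbb R^{I(i,U_i)}$. Fix a complement $\mathcal C$ of $\Psi_\pi\mathcal V$ in that space. By Lemma D.1, its dimension is the right side of (3).

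For $x$ near $\pi$, the space $\mathcal C$ is also a complement of $\Psi_x\mathcal V$. We can therefore write

$$\Phi(x,V)=\Psi_xW(x)+z(x),\qquad W(x)\in\mathcal V,\quad z(x)\in\mathcal C,$$

where $W$ and $z$ are continuous and vanish at $\pi$.

Let $R-z$ be the reward obtained by subtracting $z(i,s,a)$ from $R^i(s,a,\cdot)$ for each $(i,s,a)\in I$. For $x$ near $\pi$, the pair $(x,V+W(x))$ satisfies (1) for $R-z(x)$. The equalities hold by construction, and the strict inequalities persist by continuity.

By invariance of domain, the continuous map $z$ into a space of smaller dimension is not injective on any neighborhood of $\pi$. Thus rewards arbitrarily close to $R$ have two equilibria, a contradiction. ∎

### D.3 Proof of Theorem 4.4(b)

The proof has five steps. We construct the reward, choose its parameters, confine all equilibria near $\pi$, exclude the remaining ones, and check robustness.

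**Step 1: the reward.** In a balanced state, pair all support signals. In an unbalanced state, let $i$ be the player in Assumption 4.3. If $d^i_s>\sum_{j\ne i}d^j_s$, pair all other players' signals with signals of $i$. At most $n-1$ signals remain, by (3) with $J=\{(i,s)\}$. Otherwise the number of signals is odd, and we pair all but one signal of $i$. Call the unpaired signals *loose*.

In each state, assign the loose signals to distinct players other than $i$. The player assigned to $c$ retains two unused actions $a^+_c,a^-_c$, called *guards*. The partner of $c$ is the *guard signal* $x(a^+_c)-x(a^-_c)$. Delete all other unused actions.

Every signal $c$ now has a partner $\bar c$ in the same state with a different owner. Choose signs $\sigma_c=-\sigma_{\bar c}$, with $\sigma=+1$ on guard signals. Take the vectors $t_c$ from Lemma D.1, and define

$$
\begin{aligned}
R^i(s,x_s)={}&\sum_{c\text{ of }i\text{ at }s}\sigma_cX_cX_{\bar c}\ -\ w\sum_{\text{guards }a}x^i_s(a)\\
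&+\varepsilon\sum_{\text{support }c\text{ at }s}D_cX_c\sum_{a\in\operatorname{supp}\pi^i_s}t_c(i,s,a)\,x^i_s(a).
\end{aligned}\tag{9}
$$

This is multilinear, since $t_c$ vanishes on the block of the owner of $c$. Here $\varepsilon,w>0$, and $D$ is diagonal with $0<|D_c|\le1$ and $D_c=1$ unless $c$ is loose. We choose $\varepsilon$, then $D$, then $w$.

The guard $a^\pm_c$ has expected reward $\pm X_c-w$. The expected rewards of the support actions form the vector $ZX+\varepsilon TDX\in\mathbb R^I$, where $TX=\sum_cX_ct_c$ over support signals and $Z$ comes from the first sum in (9).

Viewed as functions of the action, the support signals of $(i,s)$ form a basis of the functions on $\operatorname{supp}\pi^i_s$ with mean zero. The partners of support signals are exactly the signals that are not loose. Hence $Z$ vanishes on the loose coordinates, so $ZD=Z$. It maps the other coordinates bijectively onto the vectors whose $\pi^i_s$-averages all vanish.

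**Step 2: the parameters.** Put $L(X,V)=ZX+\varepsilon TX-\Psi_\pi V$, and consider two restrictions of $L$.

- On $\{X_{\rm guard}=0\}$, its determinant is a polynomial in $\varepsilon$ whose top coefficient is nonzero by (8).
- On $\{X_{\rm loose}=0\}$, it is bijective at $\varepsilon=0$. Indeed, averaging $ZX=\Psi_\pi V$ gives $V=0$ and then $X=0$, and the dimensions agree.

Both restrictions are thus bijective for all small $\varepsilon>0$. Fix such an $\varepsilon$, also small enough for Step 3.

It follows that $\ker L$ projects isomorphically onto the loose coordinates and onto the guard coordinates. Indexing guard signals by their partners, we have $X_{\rm guard}=MX_{\rm loose}$ on $\ker L$, for an invertible matrix $M$. A linear map that vanishes on $\ker L$ factors through $L$, so

$$\|X_{\rm guard}-MX_{\rm loose}\|=O(\|L(X,V)\|).\tag{10}$$

On the loose coordinates, let $D$ be the matrix that Lemma E.2 provides for $M$.

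**Step 3: confinement.** Let $x$ be any equilibrium, with values $V$ and signals $X$, and put $N=\|X\|$. In this step $K$ denotes constants independent of $\varepsilon$, $D$, $w$ and $x$.

Playing $\pi^i$ cancels the first two terms of (9), so $V^i\ge-K\varepsilon N$. The first terms sum to zero over the players and the second terms are nonpositive, so $\sum_iV^i\le K\varepsilon N$. Hence $\|V\|\le K\varepsilon N$. By (1), every retained action has expected reward at most $K\varepsilon N$, and every played action has expected reward at least $-K\varepsilon N$.

For support actions this gives $ZX\le K\varepsilon N$ entrywise. The averages of $ZX$ vanish, so $\|ZX\|\le K\varepsilon N$. Every signal that is not loose is therefore at most $K\varepsilon N$ in absolute value.

We require $K\varepsilon\le1/4$ for all these constants. If $N>0$, the maximum defining $N$ is then attained at a loose signal. The guard rewards give $N-w\le N/4$, and a played guard $a^\pm_c$ has $\pm X_c-w\ge-N/4$. Consequently

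$$N\le2w,\qquad\text{and}\qquad a^\pm_c\text{ is played}\ \Longrightarrow\ \pm X_c\ge w/2.\tag{11}$$

**Step 4: uniqueness.** Constants may now depend on $\varepsilon$ and $D$, but not on $w$. By (11), at most one guard of each pair is played, so its probability is $|X_{\bar c}|\le N$. Thus $\|x-\pi\|=O(N)$.

For small $w$, all support actions are played and (6) holds. It reads $L(DX,V)=(\Psi_x-\Psi_\pi)V$, and the right side is $O(N^2)$. By (10),

$$X_{\rm guard}=MDX_{\rm loose}+O(N^2).\tag{12}$$

Suppose there are equilibria with $N>0$ along a sequence $w\to0$. If no guard is played, (12) gives $N=O(N^2)$, which is impossible for small $w$. So a guard is played, and $w/2\le N\le2w$.

Along a subsequence, $X_{\rm loose}/w$ converges to some $e\ne0$ with $\|e\|\le2$. By (12), $X_{\rm guard}/w\to MDe$. If $(MDe)_c>0$, then $a^+_c$ is eventually played, so $e_c\ge1/2$ by (11). Likewise $(MDe)_c<0$ implies $e_c\le-1/2$. This contradicts Lemma E.2.

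For small $w$, every equilibrium therefore has $N=0$. By (11) it plays no guard, so it equals $\pi$. Since an equilibrium exists, $R$ is exclusive.

**Step 5: robustness.** At $\pi$ we have $V=0$, and all unused actions are strictly suboptimal. Equilibria of nearby rewards are close to $\pi$ and have values close to $0$. They therefore have the supports of $\pi$ and solve (6).

The Jacobian of (6) at $(\pi,0)$ is $(X,V)\mapsto L(DX,V)$ on $\{X_{\rm guard}=0\}$, which is bijective. By the implicit function theorem, each nearby reward has only one equilibrium. ∎

### D.4 Proof of Theorem 4.5

**(a)** Let $R$ be exclusive for $\pi$. By Lemma E.3, all unused actions are strictly suboptimal. Equilibria of nearby rewards therefore have the supports of $\pi$.

Restrict $\Phi$ to policies with these supports. By Sard's theorem it has arbitrarily small regular values $z$. An equilibrium $\pi'$ of $R-z$, with value $V'$, satisfies $\Phi(\pi',V')=z$, so the Jacobian of $\Phi$ is invertible there.

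The derivative along a support signal $c$ lies in $\Omega_c$, and the derivative in $V$ is $-\Psi_{\pi'}$. Thus (8) holds at $\pi'$ for some vectors $t_c$. With these vectors fixed, the determinant in (8) is a nonzero polynomial in the policy. By Lemma D.1, almost every policy with these supports satisfies the cut condition. The last claim follows from Theorem 4.4(b).

**(b)** If $\pi$ has an exclusive reward, then by (a) some policy with the same supports satisfies (4). Taking $U=\{s\}$ and $U=\mathcal S$ gives (5).

Conversely, assume (5) and delete all unused actions. Make each balanced state absorbing and give it the zero-sum game of Lemma C.1 that consists of pairs only. By (5), the other states can be matched in couples $(s,t)$ with $d^2_s=d^1_s+1$ and $d^1_t=d^2_t+1$. We build a closed two-state game on each couple.

Choose $b_0\in\operatorname{supp}\pi^2_s$ and $a_0\in\operatorname{supp}\pi^1_t$, with expert probabilities $q^*,p^*\in(0,1)$. Action $b_0$ moves the game from $s$ to $t$, and $a_0$ moves it from $t$ to $s$. Otherwise the state does not change.

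At $s$, use the zero-sum pair game for $\pi^1_s$ and for $\pi^2_s$ conditioned on avoiding $b_0$, with payoff zero when $b_0$ is played. Do the same at $t$ with the roles reversed. In addition, give player 1 the reward $\mathbf 1\{b=b_0\}-q^*$ at $s$, and give player 2 the reward $p^*-\mathbf 1\{a=a_0\}$ at $t$.

Consider an equilibrium $x$, and write $q=x^2_s(b_0)$ and $p=x^1_t(a_0)$. At $s$, player 1's action affects only the zero-sum payoff. The same is true of player 2's choice among the actions other than $b_0$. If $q<1$, then $x^1_s$ and the conditional distribution of $x^2_s$ form an equilibrium of the pair game, so they agree with the expert's. The expected zero-sum payoff is thus zero, and it is also zero if $q=1$. The same holds at $t$.

Put $\Delta^1=V^1(s)-V^1(t)$ and $\Delta^2=V^2(t)-V^2(s)$. The evaluation equations give

$$\big(1-\gamma+\gamma(p+q)\big)\Delta^1=q-q^*,\qquad\big(1-\gamma+\gamma(p+q)\big)\Delta^2=p^*-p.$$

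At $s$, action $b_0$ yields $\gamma V^2(t)$. The conditional expert mixture yields $\gamma V^2(s)$, and it is played whenever $q<1$. Hence $\Delta^2>0$ forces $q=1$, and $\Delta^2<0$ forces $q=0$. In the same way, $\Delta^1>0$ forces $p=1$, and $\Delta^1<0$ forces $p=0$.

If $p>p^*$, we obtain $q=0$ and then $p=0$. If $p<p^*$, we obtain $q=1$ and then $p=1$. Both are contradictions, so $p=p^*$. This forces $\Delta^1=0$ and $q=q^*$, and hence $x=\pi$. Since an equilibrium exists, the reward is exclusive. ∎

## E Technical Results

**Theorem E.1 (Rado, 1942).** *Subspaces $W_1,\dots,W_k$ of a finite-dimensional vector space contain linearly independent vectors $w_l\in W_l$ if and only if $\dim\sum_{l\in Q}W_l\ge|Q|$ for every $Q\subseteq[k]$.*

**Lemma E.2 (Diagonal scaling).** *For every invertible real matrix $M$ there is a diagonal matrix $D$, with $0<|D_c|\le1$, such that $e=0$ is the only vector with $\|e\|\le2$ satisfying, for every $c$,*

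$$(MDe)_c>0\ \Rightarrow\ e_c\ge\tfrac12,\qquad(MDe)_c<0\ \Rightarrow\ e_c\le-\tfrac12.\tag{13}$$

*Proof.* We use induction on the size of $M$, the empty case being trivial.

Draw an arc $c\to c'$ when $M_{c'c}\ne0$, allowing loops. Since $\det M\ne0$, there is a directed cycle. Let $\Gamma$ be the vertex set of a shortest one, and let $\Lambda$ be its complement. Any further arc inside $\Gamma$ would give a shorter cycle. So the nonzero entries of $M_{\Gamma\Gamma}$ are exactly those of the cycle, and $M_{\Gamma\Gamma}$ is invertible. Let $\mu>0$ be their smallest absolute value.

Choose $D_\Gamma$ with diagonal entries $\pm1$ so that the product of the nonzero entries of $M_{\Gamma\Gamma}D_\Gamma$ is negative. The Schur complement

$$M'=M_{\Lambda\Lambda}-M_{\Lambda\Gamma}M_{\Gamma\Gamma}^{-1}M_{\Gamma\Lambda}$$

is invertible. Let $D'$ be given by induction for $M'$. Set $D_\Lambda=\kappa D'$, with $\kappa\in(0,1]$ so small that $\|M_{\Gamma\Lambda}D_\Lambda e_\Lambda\|<\mu/2$ whenever $\|e\|\le2$.

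Let $e$ with $\|e\|\le2$ satisfy (13), and put $\zeta=MDe$. Suppose $\zeta_c\ne0$ for some $c\in\Gamma$. Then $|e_c|\ge1/2$. For the successor $c'$ of $c$, the entry $\zeta_{c'}$ is nonzero and has the sign of $M_{c'c}D_ce_c$. By (13), $e_{c'}$ has that sign and $|e_{c'}|\ge1/2$. Going once around the cycle reverses the sign of $e_c$, a contradiction.

Thus $\zeta_\Gamma=0$. Eliminating $e_\Gamma$ gives $\zeta_\Lambda=\kappa M'D'e_\Lambda$, so $e_\Lambda=0$ by induction. Then $\zeta_\Gamma=0$ gives $e_\Gamma=0$. ∎

**Lemma E.3.** *If $n=2$ and $R$ is exclusive for $\pi$, then (1) is strict at $\pi$ for every unused action.*

*Proof.* Let $\mathrm{BR}^i(y)$ be the set of policies of player $i$ that use only optimal actions against $y$. These sets are nonempty and convex, and the correspondences have closed graphs. Optimal action values are continuous in $y$, so $\mathrm{BR}^1(y)\subseteq\mathrm{BR}^1(\pi^2)$ for $y$ near $\pi^2$.

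Suppose some $\xi\in\mathrm{BR}^1(\pi^2)$ plays an unused action. For $\delta\in(0,1)$, Kakutani's theorem gives policies with

$$x_\delta\in\mathrm{BR}^1(y_\delta),\qquad y_\delta\in\mathrm{BR}^2(x'_\delta),\qquad\text{where }x'_\delta=(1-\delta)x_\delta+\delta\xi.$$

As $\delta\to0$, every limit point of $(x_\delta,y_\delta)$ is an equilibrium. Hence $(x_\delta,y_\delta)\to\pi$.

For small $\delta$, convexity gives $x'_\delta\in\mathrm{BR}^1(\pi^2)$. Also, $y_\delta$ plays every action that $\pi^2$ plays, so $\pi^2\in\mathrm{BR}^2(x'_\delta)$. Therefore $(x'_\delta,\pi^2)$ is an equilibrium that plays an unused action, a contradiction. The argument for player 2 is symmetric. ∎
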